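# Inverted measurements gain a derivative: optimal nonparametric metric learning from perceptual adjustment queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptual adjustment query (PAQ) asks a user to move a slider until an item first looks different from a reference. We prove that PAQs are polynomially more efficient than both ordinal and cardinal queries for learning an $s$-smooth Riemannian metric in dimension $d$, for all $s,d\ge2$. If the user's threshold noise has the same unknown law for every query, the minimax error after $N$ PAQs is of order $(\log N/N)^{s/(2s+d)}$. For adaptive pairwise comparisons, and even for numerical ratings of distance, it is of order $(\log N/N)^{s/(2s+d+2)}$. Triplets and rankings do no better. If the noise law may vary with the query, PAQs fall back to exactly the second rate. Our bounds for PAQs are also sharp in the threshold and the noise level.

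## 1 Introduction

Which question best reveals how a person perceives differences? Take color as an example. Three kinds of query are available:

- **Ordinal:** Do these two colors look different?
- **Cardinal:** How different are they, as a number?
- **Adjustment:** Move this slider until the color first looks different from the reference.

Xu, McRae, Wang, Davenport and Pananjady [1] formalized the third kind as the *perceptual adjustment query* (PAQ). It is an *inverted* measurement. The first two queries fix the items and return information about a distance, while a PAQ fixes the distance and returns an item.

The PAQ was proposed as a way to keep the ease of ordinal queries and the expressiveness of cardinal ones. The quantitative evidence for an advantage in [1] is a simulation with noiseless, randomly chosen queries. In the accompanying theory, inversion is an obstacle: it biases the standard estimator, and the rate obtained under constant noise is $N^{-1/3}$. One may also doubt that any advantage survives a good choice of queries, since adaptive comparisons can locate a slider's transition point by bisection. This leaves a basic question:

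> *With the same noise and the best possible choice of queries, does a PAQ reveal more than an ordinal query, and can it match a cardinal one?*

We show that it beats both by a polynomial factor. Our setting lets the Mahalanobis matrix of [1] vary across the feature space, as it is known to do for color [2, 3]. The unknown is then a Riemannian metric.

### 1.1 Why should a slider beat a rating? A one-dimensional vignette

Let $f(t)$ be the perceived distance from the reference to slider position $t$, and let $F$ be the distribution function of the user's noisy threshold. The metric is the derivative $f'$. A rating at $t$ is a noisy value of $f(t)$, and a comparison at $t$ has mean $F(f(t))$. Either kind of data must be differentiated.

A PAQ response instead has density $F'(f(t))f'(t)$. Responses accumulate where perception changes quickly, so they show the metric without differentiation.

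This picture omits several difficulties. The law $F$ is unknown, sliders are not shortest paths, and $f$ depends nonlinearly on an entire matrix field. We show that none of these affects the rate.

### 1.2 Contributions and organization

We set up the model in Section 2 and give a multiscale algorithm in Section 3. Section 4 states three results:

1. When the noise is independent of the query, as in [1], we determine the query complexity of PAQs up to constants. Knowledge of the noise law is unnecessary.
2. Every adaptive strategy based on ordinal or cardinal queries needs of order $\varepsilon^{-2/s}$ times as many responses to reach error $\varepsilon$, and this factor is tight.
3. When only the median of the threshold is stable across queries, we again determine the complexity of PAQs up to constants. Pairwise comparisons then do equally well.

Section 5 discusses limitations, and Sections 6–8 contain the proofs.

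### 1.3 Related work

**Metric learning.** Statistical guarantees are known for Mahalanobis metrics learned from triplets [4] and PAQs [1], and for kernelized metrics learned from triplets [5]. Huang, Jiradilok and Mossel [6] recover Riemannian distances from a random graph with a known connection function. We know of no earlier minimax rate for nonparametric learning from PAQs, or proof that they improve the rate attainable with ordinal or cardinal queries.

Building a scale from discrimination thresholds is a classical problem in psychophysics. Luce and Edwards [7] showed that one finite threshold does not determine a one-dimensional scale. Dzhafarov and Colonius [8] construct multidimensional metrics from infinitesimal limits of discrimination probabilities. Our quantile matching step implements the old principle that equally often noticed differences are equal (see [7]). Our triangle step is a quantitative relative of the Beckman–Quarles theorem [9] and its Riemannian versions [10], which also chain together segments of one known length.

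**Statistical techniques.** Our two rates are Stone's rates for estimating an $s$-smooth function directly and from its antiderivative [11]. The vignette parallels the known gap between density estimation from direct observations and from current status data [12]. Linearizing distances along geodesics, and perturbing metrics by diffeomorphisms, are standard in integral geometry [13]. We also use noisy bisection [14], sampling inequalities [15], and a lower bound in the spirit of noisy decision trees [16].

### 1.4 Notation

We write $a\wedge b$ for the minimum and $a\vee b$ for the maximum. The Euclidean norm is $|v|$, and $|v|_\Sigma^2=v^\top\Sigma v$. For a matrix field $H$, set $\|H\|_\infty=\sup_x\|H(x)\|_{\rm op}$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of derivatives of order at most $\lfloor s\rfloor$ and, for noninteger $s$, the Hölder seminorms of the top derivatives. A set is *$h$-dense* in $P$ if every point of $P$ is within distance $h$ of it.

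Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the parameters $d,s,B,\Lambda$ introduced next.

## 2 Formal model

### 2.1 Riemannian metric learning

Fix $d\ge2$, $s\ge2$ and $B\ge5$. Let $\mathcal G$ be the set of $\mathbb Z^d$-periodic fields of symmetric matrices on $\mathbb R^d$ with
$$B^{-1}I\preceq\Sigma(x)\preceq BI,\qquad \|\Sigma\|_{C^s}\le B.$$
Periodicity is the usual device for avoiding boundary effects. Each field defines a distance
$$D_\Sigma(x,x')=\inf_\pi\int|\dot\pi(t)|_{\Sigma(\pi(t))}\,dt,$$
where $\pi$ ranges over paths from $x$ to $x'$. Constant fields give Mahalanobis distances. The user's metric is an unknown $\Sigma^\star\in\mathcal G$, with distance $D_\star$.

### 2.2 The queries

On each query the user has a random threshold $T=\rho+\sigma\xi$, where $0<\sigma\le\rho/2$ and $\xi$ is standardized noise. In the notation of [1], $T=\sqrt{y+\eta}$. Fixing $\rho$ fixes the scale of $\Sigma^\star$.

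A **cardinal query** on a pair returns $D_\star(x,x')-\sigma\xi$. A **pairwise comparison** reports whether this number is at least $\rho$, that is, whether $D_\star(x,x')\ge T$. More generally, an **ordinal query** returns a function of the cardinal responses for a bounded number of pairs, each with its own noise. Triplets and rankings are examples.

A *slider* is a $C^2$ path $\pi:[0,\Lambda\rho]\to\mathbb R^d$ with $\Lambda^{-1}\le|\dot\pi|\le\Lambda$ and $|\ddot\pi|\le\Lambda$. Its reference item is $\pi(0)$. We fix $\Lambda\ge4B$ large enough that unit-speed geodesics of all fields in $\mathcal G$ qualify. (General paths are allowed in [1], although only lines are analyzed there.) Set $f_\pi(t)=D_\star(\pi(0),\pi(t))$. A **PAQ** returns
$$\gamma=\inf\{t\ge0:f_\pi(t)\ge T\}\wedge\Lambda\rho .$$
For small $\rho$ we have $f_\pi'\asymp1$ (Appendix A.1). A PAQ therefore reveals the outcome of the comparison between $\pi(0)$ and $\pi(t)$ for any $t<\Lambda\rho$.

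### 2.3 Noise model

**Assumption 1 (Centered noise).** Conditionally on the query and the past,
$$\mathbb P(\xi\ge a)\vee\mathbb P(\xi\le-a)\le\tfrac12-\tfrac aB\qquad\text{for }0<a\le1.$$
The conditional law may otherwise depend arbitrarily on the query, the past and $\Sigma^\star$.

**Assumption 2 (Stable noise).** The noise variables are i.i.d., and each is independent of its query and the past. Their law has median zero. On $[-1,1]$ it has a $B$-Lipschitz density bounded below by $1/B$.

Assumption 2 implies Assumption 1. It holds for standard Gaussian $\xi$. It also holds for the noise in the simulations of [1], where $\eta$ is uniform on $[-\eta^\uparrow,\eta^\uparrow]$, with $\rho=\sqrt y$ and $\sigma=\eta^\uparrow/(3\rho)$.

## 3 Methodology

### 3.1 Statistical estimation

The learner knows $d,s,B,\rho,\sigma$, but not the noise law. It chooses queries adaptively and seeks $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma^\star\|_\infty\le\varepsilon$, with probability at least $1-\delta$. Such an estimate gives every distance within a factor $1+O(\varepsilon)$, including distances far below the threshold.

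### 3.2 Algorithm

The algorithm halves a resolution $b$ in each round. A round starts with $\widehat\Sigma\in\mathcal G$ satisfying
$$\|\widehat\Sigma-\Sigma^\star\|_\infty\le K(2b)^s, \tag{1}$$
and reduces the error to $Kb^s$. Within a round, *geodesic* means unit-speed geodesic of $\widehat\Sigma$, and $\widehat D=D_{\widehat\Sigma}$. Along a geodesic $\pi$, define the linearized length
$$L_\pi(\Sigma;t,t')=\frac12\int_t^{t'}\big(1+|\dot\pi|^2_{\Sigma(\pi)}\big),$$
which is affine in $\Sigma$. The round uses its responses to constrain these lengths. It then returns any field in
$$\mathcal G_b=\{\Sigma\in\mathcal G:\|\Sigma-\widehat\Sigma\|_\infty\le K(2b)^s\}$$
that meets the constraints. We call such a field *feasible*. If there is none, the round keeps $\widehat\Sigma$.

Set $\beta=\rho\wedge b$ and $\ell=C\log(1/(\varepsilon\delta))$. Let $V$ consist of the normalized vectors $e_i+e_j$, $i\le j$. By polarization, every symmetric matrix satisfies $\|H\|_{\rm op}\lesssim\max_{v\in V}|v^\top Hv|$. The constants $K,k,c_1,c_2,b_0$ are chosen in Section 6.

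**Step 1: Refinement via thin triangles.** Median transition points only measure segments of length $\rho$. Shifting such a segment compares the metric at its two ends, and we chain these comparisons to a common point.

To *probe* a geodesic $\pi$ at time $t_0$, set $t_j=t_0+j\beta$ for $0\le j\le\lceil s\rceil$. Use noisy bisection (Lemma 3) on the slider $\pi(t_j+\cdot)$ to find $t_j'$ with
$$|D_\star(\pi(t_j),\pi(t_j'))-\rho|\le\beta b^s/4. \tag{2}$$
The probe imposes the constraints
$$|L_\pi(\Sigma;t_0,t_0')-\rho|\le\rho b^s,\qquad |L_\pi(\Sigma;t_j,t_j')-L_\pi(\Sigma;t_0,t_0')|\le\beta b^s. \tag{3}$$

Place *anchors* on a grid of $[0,1]^d$ with spacing between $(\rho\vee b)/2$ and $\rho\vee b$. The *patch* of an anchor $x_0$ is the cube $x_0+[-\sqrt B\rho,\sqrt B\rho]^d$, equipped with a grid of spacing $c\beta$. For each anchor and each $v\in V$:

- Let $\pi_0$ be the geodesic leaving $x_0$ in direction $v$. Probe it at time $0$, and set $p=\pi_0((2k-dB)\rho)$.
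- For each grid point $x$ of the patch, choose $z$ with $\widehat D(x,z)=\widehat D(z,p)=k\rho$. Probe the geodesics from $x$ to $z$ and from $z$ to $p$ at times $0,\rho,\dots,(k-1)\rho$.

**Step 2: Refinement via quantile matching.** Under Assumption 2, the perceived distance grows by the same amount between two given response quantiles on every slider. These increments serve as rulers much shorter than $\rho$. We treat their lengths as unknowns.

Set $h=b/\sigma$, $n=\lfloor1/(2Bh)\rfloor$, and $\alpha_i=\frac12+ih$ for $|i|\le n$. We use two families of sliders.

- *Covering sliders.* For each $v\in V$, take a rectangular lattice with spacing $c_2\sigma$ along $v$ and spacing $b$ orthogonal to $v$. For each lattice point $x$ within distance $1$ of $[0,1]^d$, use the geodesic that passes through $x$ in direction $v$ at time $\rho$.
- *Calibration sliders.* Fix one geodesic $\pi_{\rm cal}$, and use its shifts $\pi_{\rm cal}(jb+\cdot)$ for integers $|j|\le2\sigma/b$.

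Query each slider $m=\lceil Ch^{-1}b^{-2s}\ell\rceil$ times. Let $\gamma_{\pi,i}$ be the $\lceil m\alpha_i\rceil$-th smallest response. We require that there exist numbers $q_{-n},\dots,q_{n-1}$, common to all sliders, such that
$$|L_\pi(\Sigma;\gamma_{\pi,i},\gamma_{\pi,i+1})-q_i|\le b^{s+1},\qquad |L_\pi(\Sigma;0,\gamma_{\pi,0})-\rho|\le\rho b^s. \tag{4}$$

**Final algorithm.**

1. For each $x$ in a grid of $[0,1]^d$ with spacing $b_0$ and each $v\in V$, bisect the slider $\pi(t)=x+tv$ to find $\hat t$ with $|f_\pi(\hat t)-\rho|\le c\rho b_0^s$. Start from any field in $\mathcal G$ satisfying all the constraints $|v^\top\Sigma(x)v-\rho^2/\hat t^2|\le b_0^s$, or from $I$ if there is none.
2. Run rounds at $b=b_0/2,b_0/4,\dots$. Under Assumption 2, use Step 2 whenever $b\le c_1\sigma$. In all other cases use Step 1.
3. Stop after the first round with $Kb^s\le\varepsilon$.

There are $O(\log(1/\varepsilon))$ rounds, each ending in a convex feasibility problem.

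## 4 Theoretical results

Throughout, assume $\rho\le c$ and $\varepsilon\le c(\sigma/\rho)^2$ for a sufficiently small constant $c$. Accuracy $\varepsilon$ requires resolving features of width $\varepsilon^{1/s}$. The relevant noise level is
$$\nu=\frac{\sigma}{\rho\wedge\varepsilon^{1/s}}.$$

**Theorem 1 (Upper bounds).** *For every $\Sigma^\star\in\mathcal G$ and $\delta\in(0,1/3]$, the algorithm achieves $\|\widehat\Sigma-\Sigma^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$, using at most:*

*(a) $C(1\wedge\nu^2)\,\varepsilon^{-2-d/s}\log\frac1{\varepsilon\delta}$ PAQs under Assumption 2;*

*(b) $C\nu^2\,\varepsilon^{-2-d/s}\log\frac1{\varepsilon\delta}$ pairwise comparisons under Assumption 1. The same number of cardinal queries or PAQs therefore suffices.*

**Theorem 2 (Lower bounds).** *Consider any adaptive, randomized procedure that achieves error $\varepsilon$ with probability at least $2/3$ for every $\Sigma^\star\in\mathcal G$. It needs at least:*

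*(a) $c(1\wedge\nu^2)\,\varepsilon^{-2-d/s}\log\frac1\varepsilon$ queries if it uses PAQs, even when the noise is known to be i.i.d. standard Gaussian;*

*(b) $c\nu^2\,\varepsilon^{-2-d/s}\log\frac1\varepsilon$ queries if it uses PAQs and must succeed for all noise satisfying Assumption 1;*

*(c) $c\sigma^2\varepsilon^{-2-(d+2)/s}\log\frac1\varepsilon$ queries if it uses cardinal and ordinal queries, even when the noise is known to be i.i.d. standard Gaussian.*

In (c), the constant also depends on the number of pairs allowed in an ordinal query.

**Corollary 1 (Minimax rates).** *Fix $\rho$ and $\sigma$. For large $N$, the smallest error that $N$ PAQs can guarantee with probability $2/3$ under Assumption 2 is of order*
$$\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+d}}.$$
*For pairwise comparisons or cardinal queries under either assumption, and for PAQs under Assumption 1, it is of order*
$$\Big(\frac{\sigma^2\log N}{N}\Big)^{\frac{s}{2s+d+2}}.$$

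**Error rates and resolution regimes.** The table shows the optimal number of PAQs, divided by $\varepsilon^{-2-d/s}\log(1/\varepsilon)$.

| Resolution | Stable noise | Centered noise |
|---|---|---|
| $\varepsilon^{1/s}\ge\rho$ | $\sigma^2/\rho^2$ | $\sigma^2/\rho^2$ |
| $\sigma\le\varepsilon^{1/s}\le\rho$ | $\sigma^2\varepsilon^{-2/s}$ | $\sigma^2\varepsilon^{-2/s}$ |
| $\varepsilon^{1/s}\le\sigma$ | $1$ | $\sigma^2\varepsilon^{-2/s}$ |

In the last two rows, the final column also gives the optimal number of comparisons or ratings. Resolving features smaller than the threshold costs a derivative. With stable noise, PAQs stop paying further for it once the features are smaller than the noise, which then scatters responses across them.

**Unknown noise.** Theorem 2(a) holds for a known Gaussian law, while Theorem 1(a) needs only a Lipschitz density near the median, however large $s$ is. Ignorance of the law thus costs only a constant factor.

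**Dependence on dimension.** Theorem 1(b) fails for $d=1$ because of the ambiguity found in [7]. If $1/\rho$ is an integer and $a$ is small, the scales $x$ and $x+a\sin(2\pi x/\rho)$ have identical median transition points. The triangles of Step 1 require a second dimension.

## 5 Discussion

Inverted measurements can improve the exponent of a learning problem, even against numerical ratings. The improvement comes from the spread of the responses, and it disappears when that spread may depend arbitrarily on the query.

The comparison rests on three modeling choices. The threshold stays fixed during one adjustment, and the slider position is recorded exactly, both as in [1]. In addition, the noise in ratings and comparisons does not vanish for nearly identical items. It would be useful to quantify the effect of motor noise on the slider.

Our results concern fixed dimension and a small, fixed threshold. Step 2 uses adaptively chosen curved sliders, and we do not know whether random straight sliders attain the same rate at all resolutions. Combining a varying metric with the high-dimensional, low-rank structure of [1] is another natural problem.

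## 6 Proof of Theorem 1

The theorem follows from one proposition for each step. In both, the constant $K_1$ does not depend on $K$, and $b$ and $\rho$ are assumed smaller than a constant that may depend on $K$. Probabilities are conditional on earlier rounds.

**Proposition 1.** *Suppose Assumption 1 and (1) hold. For a suitable integer constant $k$, Step 1 uses*
$$O\Big(b^{-d}\Big(\frac{\sigma^2}{\beta^2b^{2s}}+\log\frac1b\Big)\ell\Big)$$
*comparisons. Except with probability $Cb^{-d}\log(1/b)e^{-\ell}$, the field $\Sigma^\star$ is feasible and every feasible field is within $K_1b^s$ of it.*

**Proposition 2.** *Suppose Assumption 2 and (1) hold. For suitable $c_1,c_2$ and $b\le c_1\sigma$, Step 2 uses $O(b^{-d-2s}\ell)$ PAQs. Except with probability $Cb^{-d}e^{-\ell}$, the field $\Sigma^\star$ is feasible and every feasible field is within $K_1b^s$ of it.*

Consider first the initialization. On a straight slider, $f_\pi(t)=t|v|_{\Sigma^\star(x)}(1+O(\rho))$. If the bisections succeed and $\rho\le cb_0^s$, then $\Sigma^\star$ meets the initial constraints. Lemma 1 and polarization bound the initial error by $K_0b_0^s$, for a constant $K_0$.

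Set $K=K_0\vee K_1$. Then choose $b_0$ small, and finally the upper bound on $\rho$. By induction, (1) holds in every round and the final error is at most $\varepsilon$. The last resolution satisfies $b\asymp\varepsilon^{1/s}$, so by the choice of $\ell$ the failure probabilities sum to at most $\delta$.

It remains to count queries. Write $\nu_b=\sigma/(\rho\wedge b)$. The main cost of Step 1 is $O(\nu_b^2b^{-d-2s}\ell)$, and the initialization obeys the bound of Proposition 1 with $b=b_0$. Under Assumption 2, Step 1 is used only when $\nu_b\lesssim1$ and Step 2 only when $\nu_b\ge1$. The main cost of a round is then $O((1\wedge\nu_b^2)b^{-d-2s}\ell)$.

In both cases these bounds grow geometrically, so the last round dominates. The terms containing $\log(1/b)$ sum to $O(\varepsilon^{-d/s}\log(1/\varepsilon)\ell)$. They are absorbed because
$$\log(1/\varepsilon)\le\varepsilon^{-1}\le(\sigma/\rho)^2\varepsilon^{-2}\le(1\wedge\nu^2)\varepsilon^{-2}.\qquad\square$$

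In the proofs of the propositions, $C_K$ denotes a constant that may depend on $K$. Unmarked constants do not. For a feasible $\Sigma$ and a geodesic $\pi$, set
$$H=\Sigma-\Sigma^\star,\qquad u_\pi(t)=\dot\pi(t)^\top H(\pi(t))\dot\pi(t).$$
By the definition of $\mathcal G_b$ and Appendix A.1,
$$\|H\|_\infty\le C_Kb^s,\qquad \|H\|_{C^s}+\|u_\pi\|_{C^s}\lesssim1,\qquad L_\pi(\Sigma;t,t')-L_\pi(\Sigma^\star;t,t')=\frac12\int_t^{t'}u_\pi. \tag{5}$$

### 6.1 Proof of Proposition 1

Take $k\ge2dB$ large and $\rho\le k^{-2}$. Until $k$ is fixed, unmarked constants do not depend on it.

**The triangles exist.** A point $x$ of the patch satisfies $\widehat D(x,x_0)\le dB\rho$, so $k\rho\le\widehat D(x,p)\le2k\rho$. Geodesics of length $3k\rho\le3/k$ are minimizing. On the sphere of radius $k\rho$ about $x$, the function $\widehat D(\cdot,p)$ therefore takes both values $\widehat D(x,p)\pm k\rho$. These lie on either side of $k\rho$. The sphere is connected because $d\ge2$, so the point $z$ exists.

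**The truth is feasible.** Suppose (2) holds for all probes. Lemma 2 gives
$$|t_j'-t_j-\rho|\le C_K\rho b^s. \tag{6}$$
Since $\rho b\le\beta$ and $s\ge2$, the right side is at most $\beta$ for small $b$. Hence $|t_j-t_0|+|t_j'-t_0'|\lesssim\beta$. The remainder $R$ of Lemma 2 then satisfies
$$|R(t_0,t_0')|\lesssim\mu\rho b^s,\qquad |R(t_j,t_j')-R(t_0,t_0')|\lesssim\mu\beta b^s,$$
where $\mu=C_K(b+\rho)^2$. For small $\mu$, these bounds and (2) show that $\Sigma^\star$ satisfies (3).

**What one probe reveals.** Let $\Sigma$ be feasible and put $A(t)=\int_t^{t+\rho}u_\pi$. Subtract the constraints (3) for $\Sigma$ and $\Sigma^\star$. By (5) and (6), replacing $t_j'$ by $t_j+\rho$ changes an integral of $u_\pi$ by at most $C_K\rho b^{2s}\le\beta b^s$. Thus
$$|A(t_0)|\le5\rho b^s,\qquad |A(t_j)-A(t_0)|\le6\beta b^s. \tag{7}$$

The derivative $A'(t)=u_\pi(t+\rho)-u_\pi(t)$ has bounded $C^s$ norm. At the nodes $t_j$, the function $A$ therefore differs from its Taylor polynomial of degree $\lceil s\rceil$ about $t_0$ by $O(\beta^{s+1})$. Lagrange interpolation at these $\lceil s\rceil+1$ nodes bounds the linear coefficient of that polynomial:
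$$|u_\pi(t_0+\rho)-u_\pi(t_0)|=|A'(t_0)|\lesssim b^s. \tag{8}$$

**What one triangle reveals.** Let $w=\dot\pi_0(0)$, and let $|\cdot|_0$ be the norm of $\widehat\Sigma(x_0)$. Let $w_1,w_2$ be velocities at arbitrary points of the two legs. Accelerations are bounded and $k\rho\le1/k$, so
$$\frac{z-x}{k\rho}=w_1+O(1/k),\qquad \frac{p-z}{k\rho}=w_2+O(1/k),\qquad \frac{p-x}{k\rho}=2w+O(1/k).$$
Hence $w_1+w_2=2w+O(1/k)$. Also $|w|_0=1$ and $|w_i|_0=1+O(1/k)$. The parallelogram identity gives $|w_1-w_2|_0^2\lesssim1/k$. Every velocity on either leg is thus $w+O(k^{-1/2})$.

Sum (8) along each leg, and replace the four endpoint velocities by $w$. This gives
$$|w^\top H(x)w-w^\top H(p)w|\lesssim E,\qquad E:=kb^s+k^{-1/2}\|H\|_\infty. \tag{9}$$

**Combining the triangles.** By Lemma 1, (9) extends from the grid to every $x$ in the patch. The arc $\pi_0([0,\rho])$ lies in the patch and has velocity $w+O(\rho)$. On this arc, therefore, $u_{\pi_0}=w^\top H(p)w+O(E)$. The first bound in (7) now gives $|w^\top H(p)w|\lesssim E$, and so $|w^\top Hw|\lesssim E$ throughout the patch.

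By polarization, $\|H(x)\|_{\rm op}\lesssim E$ on every patch. If $b\le\rho$, the patches cover $[0,1]^d$. Otherwise, apply Lemma 1 with the anchors as sample points. In either case,
$$\|H\|_\infty\le C_0\big(kb^s+k^{-1/2}\|H\|_\infty\big).$$
Fixing $k\ge4C_0^2$ yields $\|H\|_\infty\le2C_0kb^s$.

Finally, the number of probes is $O\big((\rho\vee b)^{-d}(\rho/\beta)^d\big)=O(b^{-d})$. Lemma 3 with $\zeta=\beta b^s/4$ gives the stated cost and failure probability. $\square$

### 6.2 Proof of Proposition 2

There are $O(b^{1-d}/\sigma+\sigma/b)$ sliders, each queried $O((\sigma/b)b^{-2s}\ell)$ times. Since $d\ge2$, the total is
$$O\big((b^{-d}+\sigma^2b^{-2})b^{-2s}\ell\big)=O(b^{-d-2s}\ell).$$
Likewise, there are $O(b^{-d})$ pairs $(\pi,i)$.

**Concentration of the quantile gaps.** Let $Q$ be the quantile function of $T$. By Assumption 2, $Q(1/2)=\rho$. On $[\frac12-\frac1B,\frac12+\frac1B]$, it takes values in $[\rho-\sigma,\rho+\sigma]$, and its derivative is of order $\sigma$ and $O(\sigma)$-Lipschitz. In particular,
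$$q_i^\star:=Q(\alpha_{i+1})-Q(\alpha_i)\asymp b.$$

Fix a slider and drop it from the subscripts. Represent its thresholds as the images under $Q$ of $m$ independent uniform variables. Let $U_i$ be the $\lceil m\alpha_i\rceil$-th smallest of these uniforms. A gap between uniform order statistics $j$ ranks apart has the law of the $j$-th order statistic. With $\tau=cb^s$, binomial Chernoff bounds therefore give
$$|U_i-\alpha_i|\le\tau,\qquad |U_{i+1}-U_i-h|\le\tau h,$$
except with probability $C\exp(-c\tau^2mh)\le Ce^{-\ell}$ for each $i$. Assume these bounds for all $(\pi,i)$.

Since $f$ is increasing and its range contains $[\rho-\sigma,\rho+\sigma]$, we have $f(\gamma_i)=Q(U_i)$. Moreover,
$$Q(U_{i+1})-Q(U_i)=(U_{i+1}-U_i)\int_0^1Q'\big((1-a)U_i+aU_{i+1}\big)\,da=q_i^\star+O(\sigma h\tau).$$
For a small enough constant in $\tau$, it follows that
$$|f(\gamma_{i+1})-f(\gamma_i)-q_i^\star|\le b^{s+1}/2,\qquad |f(\gamma_i)-Q(\alpha_i)|\le\sigma b^s. \tag{10}$$
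Combining (10) with Lemma 2 gives
$$|\gamma_{i+1}-\gamma_i-q_i^\star|\le C_Kb^{s+1},\qquad |\gamma_i-Q(\alpha_i)|\le C_K\rho b^s\le b. \tag{11}$$
In particular, $\gamma_{i+1}-\gamma_i\asymp b$ and $\gamma_0\asymp\rho$.

**The truth is feasible.** By Lemma 2, the two linearized lengths in (4), evaluated at $\Sigma^\star$, differ from $f(\gamma_{i+1})-f(\gamma_i)$ and $f(\gamma_0)$ by $O(\mu b^{s+1})$ and $O(\mu\rho b^s)$, respectively. For small $\mu$, (10) shows that $\Sigma^\star$ is feasible with $q_i=q_i^\star$.

**What one gap reveals.** Let $\Sigma$ be feasible with numbers $q_i$, and set $\kappa_i=2(q_i-q_i^\star)/q_i^\star$. Subtracting the constraints gives
$$\Big|\int_{\gamma_{\pi,i}}^{\gamma_{\pi,i+1}}u_\pi-\kappa_iq_i^\star\Big|\le4b^{s+1}.$$
By the mean value theorem, (5) and (11), this integral equals $u_\pi(t_{\pi,i})q_i^\star+O(C_Kb^{2s+1})$ for some time $t_{\pi,i}$ in the interval. Consequently,
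$$u_\pi(t_{\pi,i})=\kappa_i+O(b^s),\qquad t_{\pi,i}=Q(\alpha_i)+O(b). \tag{12}$$
This also shows that $|\kappa_i|\lesssim1$.

**Calibrating the rulers.** Apply (12) with $i=0$ to all shifts of $\pi_{\rm cal}$. It shows that $u_{\pi_{\rm cal}}=\kappa_0+O(b^s)$ on a set that is $O(b)$-dense in $[\rho-2\sigma,\rho+2\sigma]$. For small $c_1$, Lemma 1 extends this estimate to the whole interval.

That interval contains all the times $t_{\pi,i}$ of the unshifted slider. Applying (12) to this slider yields
$$\kappa_i=\kappa_0+O(b^s)\qquad\text{for every }i. \tag{13}$$

**Covering the space.** Fix $v\in V$. We claim that the points $\pi(t_{\pi,i})$ on its covering sliders are $O(b)$-dense in $[0,1]^d$. Since $nh\asymp1$ and $Q'\asymp\sigma$, the times $t_{\pi,i}$ of each slider are $O(b)$-dense in a window $[\rho-c_3\sigma,\rho+c_3\sigma]$.

Given $z\in[0,1]^d$, choose a lattice hyperplane $\Pi\perp v$ within $c_2\sigma$ of $z$. For any $x\in\Pi$, the geodesic through $x$ in direction $v$ meets the parallel hyperplane through $z$ at time $\rho+O(c_2\sigma)$. This time is in the window if $c_2$ is small.

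By smooth dependence on initial conditions, the map from $x$ to this meeting point is a translation plus a map with Lipschitz constant $O(\sigma)$. It is therefore onto and $2$-Lipschitz. Rounding the preimage of $z$ to the lattice gives a slider that passes within $O(b)$ of $z$ during its window. This proves the claim.

**Removing the scale.** Put $G=H-\kappa_0\widehat\Sigma$. Geodesics have unit speed, so (12) and (13) give $\dot\pi^\top G\dot\pi=O(b^s)$ at the points just described. At those points, the direction of $\dot\pi$ is $v+O(\sigma)$. Lemma 1 and polarization yield
$$\|G\|_\infty\lesssim b^s+\sigma\|G\|_\infty.$$
Since $\sigma\le\rho$ is small, $\|G\|_\infty\lesssim b^s$. Thus $u_\pi=\kappa_0+O(b^s)$ along every geodesic.

The second constraint in (4) gives $|\int_0^{\gamma_{\pi,0}}u_\pi|\le4\rho b^s$, and $\gamma_{\pi,0}\asymp\rho$. Hence $|\kappa_0|\lesssim b^s$, and $\|H\|_\infty\lesssim b^s$. $\square$

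## 7 Proof of Theorem 2

**Step 1: Construct the hard instances.** Fix a smooth function $\psi$ supported in $(0,1)^d$ with $\partial_1\psi=1$ at the center, and a small constant $a>0$. Let $b$ be the smallest reciprocal of an integer with $ab^s>\varepsilon$. Then $b\asymp\varepsilon^{1/s}$, and $\beta=\rho\wedge b$ satisfies $\sigma/\beta\asymp\nu$.

Divide $[0,1)^d$ into $M=b^{-d}$ cells with corners $x_j$. Let $W_j$ be the periodic extension of $ab^{s+1}\psi((x-x_j)/b)e_1$. For $\omega\in\{0,1\}^M$, set
$$\Phi_\omega(x)=x+\sum_j\omega_jW_j(x),\qquad \Sigma_\omega=(\nabla\Phi_\omega)^\top\nabla\Phi_\omega.$$
For small $a$, the field $\Sigma_\omega$ lies in $\mathcal G$ and $\Phi_\omega$ is a diffeomorphism of $\mathbb R^d$. The corresponding distance is $|\Phi_\omega(x)-\Phi_\omega(x')|$.

At the center of cell $j$, the $(1,1)$ entry of $\Sigma_\omega$ is $(1+\omega_jab^s)^2$. An estimate with error $\varepsilon$ therefore determines $\omega$. We will use the bounds
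$$\|W_j\|_\infty\lesssim\varepsilon b,\qquad \|\nabla W_j\|_\infty\lesssim\varepsilon. \tag{14}$$

**Step 2: Reduce to one query.** Let $\omega^j$ be $\omega$ with bit $j$ flipped. Suppose that for every $\omega$ and every query, the response laws satisfy
$$\sum_{j=1}^M\mathrm{KL}(P_\omega\,\|\,P_{\omega^j})\le J. \tag{15}$$
Let $\mathbb P_\omega$ be the law of a transcript of $N$ queries. By the chain rule, $\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le NJ$.

If the decoded vector $\hat\omega$ is correct with probability at least $2/3$, data processing gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\ge\frac23\log\frac1{\mathbb P_{\omega^j}(\hat\omega=\omega)}-\log2.$$
Under any one hypothesis, the events that $\hat\omega$ equals each of its $M$ neighbors are disjoint. The average of $\mathbb P_{\omega^j}(\hat\omega=\omega)$ over $(\omega,j)$ is thus at most $1/M$. Jensen's inequality yields
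$$N\gtrsim\frac{M\log M}{J}\asymp\frac{\varepsilon^{-d/s}\log(1/\varepsilon)}{J}. \tag{16}$$

**Step 3: Bound the information in a cardinal or ordinal query.** Flipping bit $j$ affects the distance of a pair only if one of its items lies in cell $j$, modulo $\mathbb Z^d$. By (14), the change is $O(\varepsilon b)$. For a Gaussian cardinal response, (15) therefore holds with $J\lesssim\varepsilon^2b^2/\sigma^2$. An ordinal query can be simulated by a bounded number of cardinal ones. Part (c) follows from (16).

**Step 4: Bound the information in a PAQ.** Fix $\omega$ and a slider $\pi$. Let $f$ and $g_j$ be its distance functions under $\omega$ and $\omega^j$. Let $I_j(t)$ indicate that $\pi(0)$ or $\pi(t)$ lies in cell $j$, modulo $\mathbb Z^d$. Then $\sum_jI_j(t)\le2$.

The chord $\Phi_\omega(\pi(t))-\Phi_\omega(\pi(0))$ has length $f(t)\asymp t$. By (14), flipping bit $j$ changes it by $O(\varepsilon(t\wedge b)I_j(t))$. Also, $f'(t)$ is the inner product of the normalized chord with $\nabla\Phi_\omega(\pi(t))\dot\pi(t)$. Hence
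$$|g_j(t)-f(t)|\lesssim\varepsilon\beta I_j(t),\qquad |g_j'(t)-f'(t)|\lesssim\varepsilon I_j(t). \tag{17}$$
Extend $f$ and $g_j$ continuously to $\mathbb R$ with slope one, and extend $I_j$ by its endpoint values. Then (17) continues to hold, and both functions are increasing bijections with derivatives of order one. The response under $\omega$ is $f^{-1}(T)$ clipped to $[0,\Lambda\rho]$. Clipping cannot increase divergence, so we omit it.

*Part (a).* Let $T=\rho+\sigma Z$ with $Z$ standard Gaussian, and define
$$\varphi_j(z)=\sigma^{-1}(g_j-f)\big(f^{-1}(\rho+\sigma z)\big).$$
Apply the bijection $t\mapsto(g_j(t)-\rho)/\sigma$ to the response. The result is $Z+\varphi_j(Z)$ under $\omega$ and $Z$ under $\omega^j$. By (17), $\varphi_j$ is bounded and $|\varphi_j'|\le1/2$. A change of variables and Gaussian integration by parts give
$$\begin{aligned}\mathrm{KL}(P_\omega\|P_{\omega^j})&\le\mathbb E\big[Z\varphi_j+\tfrac12\varphi_j^2-\log(1+\varphi_j')\big]\\&=\mathbb E\big[\tfrac12\varphi_j^2+\varphi_j'-\log(1+\varphi_j')\big]\le\mathbb E\big[\tfrac12\varphi_j^2+(\varphi_j')^2\big],\end{aligned}$$
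with all functions evaluated at $Z$. By (17), this is at most $C\varepsilon^2(1+\beta^2/\sigma^2)\,\mathbb E I_j(f^{-1}(T))$. Summing over $j$ gives $J\lesssim\varepsilon^2(1+\nu^{-2})$, and (16) proves (a).

*Part (b).* Let $t_\omega=f^{-1}(\rho)$, and define the threshold by $T=f(t_\omega+c\sigma Z)$, where $c$ is small enough that $cf'\le1$. Then $\xi$ has the sign of $Z$ and $|\xi|\le|Z|$, so Assumption 1 holds.

The response is $t_\omega+c\sigma Z$. By (17), $|t_{\omega^j}-t_\omega|\lesssim\varepsilon\beta I_j(t_\omega)$. Thus $J\lesssim\varepsilon^2\beta^2/\sigma^2\asymp\varepsilon^2\nu^{-2}$, and (16) proves (b). $\square$

## 8 Proof of Corollary 1

For $\varepsilon\le\sigma^s$ we have $\nu=\sigma\varepsilon^{-1/s}\ge1$. Gaussian noise satisfies both assumptions. For small $\varepsilon$, Theorems 1 and 2 therefore give query complexity of order $\varepsilon^{-2-d/s}\log(1/\varepsilon)$ in the first case and $\sigma^2\varepsilon^{-2-(d+2)/s}\log(1/\varepsilon)$ in the others. Set each expression equal to $N$ and solve for $\varepsilon$, using $\log(1/\varepsilon)\asymp\log N$ for large $N$. $\square$

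## References

1. A. Xu, A. D. McRae, J. Wang, M. Davenport and A. Pananjady. Perceptual adjustment queries and an inverted measurement paradigm for low-rank metric learning. *NeurIPS*, 2023. arXiv:2309.04626.
2. D. L. MacAdam. Visual sensitivities to color differences in daylight. *J. Opt. Soc. Am.* 32, 1942.
3. F. Hong et al. Comprehensive characterization of human color discrimination thresholds. *eLife*, doi:10.7554/eLife.108943.
4. L. Jain, B. Mason and R. Nowak. Learning low-dimensional metrics. *NeurIPS*, 2017.
5. G. Tatli, Y. Chen, B. Mason, R. Nowak and R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
6. H. Huang, P. Jiradilok and E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434, 2025.
7. R. D. Luce and W. Edwards. The derivation of subjective scales from just noticeable differences. *Psychol. Rev.* 65, 1958.
8. E. N. Dzhafarov and H. Colonius. Fechnerian metrics in unidimensional and multidimensional stimulus spaces. *Psychon. Bull. Rev.* 6, 1999.
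9. F. S. Beckman and D. A. Quarles. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.* 4, 1953.
10. M. Mainkar and B. Schmidt. Preserve one, preserve all. arXiv:1909.05276, 2019.
11. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
12. P. Groeneboom, G. Jongbloed and B. I. Witte. Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* 38, 2010.
13. V. A. Sharafutdinov. *Integral Geometry of Tensor Fields*. VSP, 1994.
14. R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
15. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
16. U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.
17. M. P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

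## Appendix A Background and preliminary results

### A.1 Short geodesics

Geodesics solve $\ddot\pi=-\Gamma(\pi)(\dot\pi,\dot\pi)$, and the Christoffel symbols $\Gamma$ are bounded in $C^{s-1}$ uniformly over $\mathcal G$. The following standard facts [17] therefore hold with uniform constants.

- Unit-speed geodesics satisfy $B^{-1/2}\le|\dot\pi|\le B^{1/2}$ and $\|\dot\pi\|_{C^s}\lesssim1$. Their dependence on initial conditions is $C^1$.
- Geodesics of length at most $c$ are the unique shortest paths between their endpoints.
- On $\{0<D_\Sigma<c\}$, the distance is $C^1$, with first variation
$$dD_\Sigma=n_1^\top\Sigma(x')\,dx'-n_0^\top\Sigma(x)\,dx.$$
Here $n_0,n_1$ are the initial and final unit velocities of the geodesic from $x$ to $x'$.

On a slider, both $\dot\pi(t)$ and $n_1$ make an angle $O(\rho)$ with the chord $\pi(t)-\pi(0)$. Hence $f_\pi'(t)=|\dot\pi(t)|_{\Sigma^\star}+O(\rho)\asymp1$.

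### A.2 A sampling inequality

**Lemma 1.** *Let $P$ be a cube of dimension at most $d$. Let $Z$ be $h$-dense in $P$, where $h$ is at most a sufficiently small constant times the side of $P$. Then*
$$\sup_P|g|\le2\sup_{Z\cap P}|g|+Ch^s\|g\|_{C^s}.$$

*Proof.* We use the norming set argument (see [15]). Any $x\in P$ lies in a subcube $P'\subseteq P$ of side $C_1h$, where $C_1$ is a large constant. On $P'$, the Taylor polynomial $g_0$ of degree $\lceil s\rceil-1$ approximates $g$ within $O(h^s\|g\|_{C^s})$.

Every point of $P'$ is within $(\sqrt d+1)h$ of $Z\cap P'$. Markov's polynomial inequality gives $|\nabla g_0|\le C(C_1h)^{-1}\sup_{P'}|g_0|$ on $P'$, with $C$ independent of $C_1$. For large $C_1$, it follows that $\sup_{P'}|g_0|\le2\sup_{Z\cap P'}|g_0|$. Adding the Taylor error proves the claim. $\square$

### A.3 Linearization of distances

**Lemma 2.** *Assume (1), and let $\pi$ be a unit-speed geodesic of $\widehat\Sigma$. On the strip $0\le t'-t\le\Lambda\rho$, set*
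$$R(t,t')=D_\star(\pi(t),\pi(t'))-L_\pi(\Sigma^\star;t,t').$$
*Then $R(t,t)=0$, and both partial derivatives of $R$ are bounded in absolute value by $\mu b^s$, where $\mu=C_K(b+\rho)^2$. Consequently,*
$$|f_\pi'(t)-1|\le C_Kb^s,\qquad |f_\pi(t)-t|\le C_K\rho b^s.$$

*Proof.* The interpolation inequality $\|\nabla g\|_\infty\lesssim\|g\|_\infty/b+b^{s-1}\|g\|_{C^s}$ and (1) show that the Christoffel symbols of the two metrics differ by at most $C_Kb^{s-1}$.

Put $r=t'-t$. Parametrize the geodesics of the two metrics from $\pi(t)$ to $\pi(t')$ on $[0,1]$, each at constant speed in its own metric. Both speeds are of order $r$. Subtracting the geodesic equations, their difference $w$ satisfies
$$|w''|\le Cr^2|w|+Cr|w'|+C_Kr^2b^{s-1}.$$
Since $w(0)=w(1)=0$, we have $\sup|w|\le\sup|w'|\le\sup|w''|$. For small $\rho$, this yields $\sup|w'|\le C_Kr^2b^{s-1}$. The two geodesics thus meet at an angle of at most $C_K\rho b^{s-1}$ at each end.

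The first variation formula involves only the cosine of this angle, so
$$\partial_{t'}D_\star(\pi(t),\pi(t'))=|\dot\pi(t')|_{\Sigma^\star}+O(C_K\rho^2b^{2s-2}).$$
Also $|\dot\pi|_{\Sigma^\star}=1+O(C_Kb^s)$, which implies
$$|\dot\pi|_{\Sigma^\star}=\tfrac12\big(1+|\dot\pi|^2_{\Sigma^\star}\big)+O(C_Kb^{2s}).$$
Therefore $|\partial_{t'}R|\le C_K(b+\rho)^2b^{2s-2}\le\mu b^s$, where we used $s\ge2$. The same argument bounds $\partial_tR$. The claims about $f_\pi$ follow by fixing the first endpoint at time $0$ and integrating. $\square$

### A.4 Noisy bisection

**Lemma 3.** *Suppose Assumption 1 holds, $f_\pi(\Lambda\rho)\ge\rho$, and $0<\zeta\le\rho/2$. Using $O\big((\sigma^2/\zeta^2+\log(\rho/\zeta))\ell\big)$ comparisons, one can find $t$ with $|f_\pi(t)-\rho|\le\zeta$, except with probability $C\log(\rho/\zeta)e^{-\ell}$.*

*Proof.* Maintain an interval containing $t^\star=f_\pi^{-1}(\rho)$, starting from $[0,\Lambda\rho]$. When its length is $w$, compare its midpoint with the reference $C(1+\sigma^2/w^2)\ell$ times. Discard the last quarter if the majority answer is "different", and the first quarter otherwise.

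The point $t^\star$ can be discarded only if it is at least $w/4$ from the midpoint. In that case $f_\pi'\asymp1$ and Assumption 1 make each answer correct with conditional probability at least $\frac12+c(1\wedge w/\sigma)$. By the Azuma–Hoeffding inequality, the majority errs with probability at most $e^{-\ell}$.

Stop when $w\le c\zeta$. There are $O(\log(\rho/\zeta))$ stages, and the terms $\sigma^2/w^2$ form a geometric series with sum $O(\sigma^2/\zeta^2)$. $\square$
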